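\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Xf}{X_\mathrm{free}}
\newcommand{\xin}{x_\mathrm{init}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rapidly-exploring Random Trees Explore\\ at the Optimal Rate in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of the Rapidly-exploring Random Tree (RRT) is usually attributed to its Voronoi bias, yet the known guarantees deteriorate as the step size $\eta$ decreases and show no gain over uniform sampling. This paper proves that, in high dimensions and with small steps, the RRT finds a hidden goal at the best exponential rate available to any algorithm. First, in the unit ball of $\mathbb{R}^d$, it reaches a randomly placed goal of radius $r$ in $(1/r+o(1))^d$ iterations whenever $d^{-1/2}\ll\eta\ll1$. This is Shannon's rate--distortion limit, and the tree attains it exponentially sooner than any of its samples falls in the goal. Second, in any convex body, the RRT is within a factor $(1+\delta)^d$ of the optimum once the goal is small enough relative to the body. In the ball and the cube, these results tolerate arbitrary obstacles as long as a constant fraction of the extensions succeed. Third, a negative result is proven: for exponentially many iterations the RRT, RRG, and RRT$^*$ algorithms build the same tree, and its paths to the goal have length $\Omega(1/(\eta\log(1/\eta)))$ even when the optimal length is at most $2$.
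\end{abstract}

\section{Introduction}

A motion planner must find a collision-free path from an initial state to a goal region, often in a space with too many dimensions to be discretized. One of the standard tools for this task is the Rapidly-exploring Random Tree (RRT)~\cite{lk,kl}. It repeats a single rule: draw a random state, find the nearest vertex of the tree, and take a step of length $\eta$ from that vertex towards the state. A vertex is selected with probability proportional to the volume of its Voronoi cell. This {\em Voronoi bias} is the usual explanation for the rapid exploration that gives the algorithm its name.

Karaman and Frazzoli~\cite{kf10,kf11} showed that the RRT does not optimize the cost of its paths, and studied two algorithms, RRG and RRT$^*$, that choose edges more carefully. All three algorithms generate the same vertices, so they find their first solution at the same iteration. Their work thus leaves a second question of optimality, which concerns the vertices instead of the edges. Could some other algorithm explore the space substantially faster?

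\subsection{Sampling-Based Algorithms}

The available guarantees for the RRT make little use of the Voronoi bias. The bounds of LaValle and Kuffner~\cite{lk}, which are carried over to RRG and RRT$^*$ in~\cite{kf10}, and those of Kleinbort et al.~\cite{kleinbort}, wait for samples to fall in a prescribed sequence of small sets. In~\cite{kleinbort} these are balls of radius at most $\eta/5$, so the resulting bound in the unit ball exceeds $(5/\eta)^d$. Anand and Devroye~\cite{ad} proved that, for fixed $d$, the RRT comes within $\eta$ of every point of an empty cube after $\Theta(\eta^{-d}\log(1/\eta))$ iterations. They also showed that it reaches the opposite half of a square in $O(\eta^{-3/2})$ iterations. None of these bounds shows an advantage over using the samples themselves as vertices, as Probabilistic Roadmaps (PRMs) do~\cite{prm}.

The geometry of the tree has been studied from other angles. Lindemann and LaValle~\cite{ll} related the Voronoi bias to the reduction of dispersion. Arnold, Baryshnikov, and LaValle~\cite{abl} studied the convex hull of a planar RRT, and Esposito~\cite{esposito} examined effects of the concentration of measure on RRTs and PRMs. Regarding cost, Nechushtan, Raveh, and Halperin~\cite{nrh} constructed obstacles among which a bidirectional RRT is likely to return a poor path. The radius needed for the asymptotic optimality of RRT$^*$ was revisited in~\cite{solovey}; the present results do not depend on that choice.

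\subsection{Optimal Exploration}

The algorithms above do not use the location of the goal when they place vertices. To find a goal of radius $r$ at an unknown location, they must bring a vertex within distance $r$ of most of the space. Doing this with few points is the problem of vector quantization, or lossy source coding. Its limits were determined by Shannon~\cite{shannon} and, for Euclidean balls and spheres, by Rogers~\cite{rogers} and Wyner~\cite{wyner}.

An optimal set of points is generally not distributed like the space it covers. In a high-dimensional unit ball, nearly all of the volume is next to the boundary, whereas the classical optimal constructions lie on the sphere of radius $\sqrt{1-r^2}$. Information theorists have designed adaptive schemes that learn the right distribution, such as gold-washing~\cite{zw} and natural type selection~\cite{zr}. These are given a target distortion, and they discard or regenerate codewords. The RRT is closer to MacQueen's online $k$-means rule~\cite{macqueen}, except that it keeps the old center each time it creates a displaced one. It is not told $r$, and it never moves or deletes a vertex.

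\subsection{Statement of Contributions}

This paper shows that the unmodified RRT nevertheless attains the optimal rate as the dimension grows, for step sizes $d^{-1/2}\ll\eta\ll1$. In the unit ball it does so for every goal radius and every initial state, and it beats uniform sampling by an exponential factor (Theorem~\ref{thm:ball}). In a general convex body, its exponential rate approaches the optimal one as the goal becomes small relative to the body (Theorem~\ref{thm:fine}). For goals of any fixed radius in an obstacle-free convex body, it loses at most a factor $6^d$ against uniform sampling (Theorem~\ref{thm:six}). None of these bounds depends on $\eta$. They appear to be the first results showing that the Voronoi bias is optimal in any sense.

The price of this efficiency is paid in path length. Until long after the goal is found, RRG and RRT$^*$ make no connection that the RRT does not make, and all three return paths that are longer than optimal by an unbounded factor, even in empty space (Theorem~\ref{thm:cost}).

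The analysis avoids following the history of the tree. It rests on a geometric fact about an arbitrary set of $n$ points: if the set covers the space worse than the volume bound allows, then one RRT step improves it by much more than $1/(nd)$ in expectation. A bounded potential cannot keep decreasing at that speed.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the notation and formulates the problem. Section~\ref{sec:alg} recalls the algorithms. The results are stated in Section~\ref{sec:analysis}, and their limitations are discussed in Section~\ref{sec:conclusion}. The theorems are proven in the Appendix.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

The closed Euclidean ball with center $x$ and radius $r$ is $\B_{x,r}$. Lebesgue measure is $\mu$, and $\zeta_d=\mu(\B_{0,1})$. The {\em volume radius} of a set $A\subset\mathbb{R}^d$ is $(\mu(A)/\zeta_d)^{1/d}$. Sums of sets are Minkowski sums. A convex body is a compact convex set with nonempty interior.

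We consider a sequence of problem instances, one for each $d$ in an infinite set of dimensions, and suppress the index $d$. Limits are taken as $d\to\infty$, and a {\em constant} is a number that does not depend on $d$. An event holds {\em with high probability} if its probability tends to one. The symbol $o_P(1)$ denotes a random variable that tends to zero in probability.

\subsection{Problem Formulation}

The state space is a convex body $X\subseteq\B_{0,1}\subset\mathbb{R}^d$, and $\nu$ is the uniform probability measure on $X$. The obstacle-free space $\Xf$ is a closed subset of $X$ with positive volume. The initial state $\xin\in\Xf$ is arbitrary. The goal region is $\B_{g,r}\cap\Xf$, where $r\in(0,1)$ is a constant and $g$ is uniformly distributed on $\Xf$.

\begin{problem}[Blind search]\label{problem}
Generate a possibly random sequence of states $z_0,z_1,\dots$, independent of $g$, so that the first index $n$ with $z_n\in\B_{g,r}$ is as small as possible.
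\end{problem}

An algorithm for Problem~\ref{problem} may know $X$, $\Xf$, and $r$, and it need not connect its states by paths. The formulation covers every method that learns about the goal only by testing whether a state belongs to it. The natural unit of time is the volume ratio
$$
N_r=\frac{\mu(X)}{\zeta_d\,r^d}.
$$

\section{Algorithms}\label{sec:alg}

The algorithms are those of~\cite{kf10}. They use the following procedures.

{\em Sampling:} The samples are independent and uniform on $\Xf$, and independent of $g$.

{\em Nearest neighbor:} Given a finite set $V$ and a point $y$, let $x(y)$ be the point of $V$ closest to $y$. Ties occur on a null set and are broken by a fixed rule.

{\em Steering:} ${\tt Steer}(x,y)$ equals $y$ if $\|y-x\|\le\eta$, and $x+\eta(y-x)/\|y-x\|$ otherwise.

{\em Collision test:} The extension of $V$ towards $y$ {\em succeeds} if the segment from $x(y)$ to ${\tt Steer}(x(y),y)$ lies in $\Xf$. The set of $y\in\Xf$ for which it succeeds is denoted by $S(V)$.

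The RRT starts from $\V_0=\{\xin\}$. In iteration $n$ it draws a sample $y$. If $y\in S(\V_{n-1})$, it adds the vertex $x_\mathrm{new}={\tt Steer}(x(y),y)$ as a child of $x(y)$. The resulting vertex set is $\V_n$.

The RRG and RRT$^*$ algorithms add the same vertex, and also examine the earlier vertices within a radius $r_n\le\eta$ of $x_\mathrm{new}$. The RRG joins $x_\mathrm{new}$ to each of them whenever the segment is collision-free. The RRT$^*$ uses them to select a cheaper parent for $x_\mathrm{new}$, and reroutes them through $x_\mathrm{new}$ when this lowers their cost. Hence all three algorithms find their first solution at iteration
$$
T=\min\{n:\V_n\cap\B_{g,r}\neq\emptyset\}.
$$
For comparison, let $T^\mathrm{unif}$ be the first iteration whose sample lies in $\B_{g,r}$. A planner that takes its new vertices from the samples, such as a PRM or an RRT with $\eta=\infty$, cannot add a vertex in the goal before iteration $T^\mathrm{unif}$.

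\section{Analysis}\label{sec:analysis}

\subsection{A Lower Bound for All Algorithms}

A state chosen independently of $g$ lies in $\B_{g,r}$ with probability at most $\zeta_dr^d/\mu(\Xf)$. The union bound gives the classical sphere-covering bound.

\begin{lemma}\label{lem:lower}
Any algorithm for Problem~\ref{problem} reaches the goal by index $n$ with probability at most $(n+1)/(\nu(\Xf)N_r)$.
\end{lemma}

\subsection{Asymptotically Optimal Exploration}

The upper bounds use two assumptions.

\begin{assumption}[Step Size]\label{ass:step}
The step size satisfies $\eta\to0$ and $\eta\sqrt d\to\infty$.
\end{assumption}

\begin{assumption}[Obstacles]\label{ass:obs}
One of the following holds.

(a) There are no obstacles, that is, $\Xf=X$.

(b) There is a constant $p>0$ such that $\max_{n\le2^dN_r}\PP\big(\nu(S(\V_n))<p\big)\to0$. Moreover, the supremum of $\mathrm{Var}_\nu(\varphi)$ over all $1$-Lipschitz functions $\varphi$ tends to zero.
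\end{assumption}

The lower limit $d^{-1/2}$ in Assumption~\ref{ass:step} is the typical size of one coordinate of a point of the unit ball. The first condition in Assumption~\ref{ass:obs}(b) says that the tree does not become blocked. It implies $\nu(\Xf)\ge p$ for large $d$. It holds, for example, if the points that see all of $\Xf$ have $\nu$-measure at least $p$, as in an L-shaped domain. The second condition concerns $X$ alone. It holds for the ball and for the cube $[0,d^{-1/2}]^d$, where the variances are $O(1/d)$~\cite{ledoux}.

The first result determines the exponential rate in the ball.

\begin{theorem}\label{thm:ball}
Let $X=\B_{0,1}$, and let Assumptions~\ref{ass:step} and~\ref{ass:obs} hold. Then
$$
T^{1/d}\to\frac1r\quad\text{in probability.}
$$
In contrast, $(T^\mathrm{unif})^{1/d}\ge\big(r\sqrt{1-r^2/4}\,\big)^{-1}-o_P(1)$.
\end{theorem}

Here $N_r=r^{-d}$, so by Lemma~\ref{lem:lower} no algorithm has a better rate. In the language of source coding, the first $e^{Rd}$ vertices of an RRT in the empty ball form a code with mean squared error $e^{-2R}+o(1)$, for every constant $R>0$. This is Shannon's distortion--rate function. The theorem also shows that small steps are exponentially faster than unlimited ones.

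Since the theorem holds along every admissible sequence, it covers fixed small steps too. In the empty ball, for all $r$ and $\delta>0$ there is a $K$ such that $\PP(|T^{1/d}-1/r|>\delta)\le\delta$ whenever $K/\sqrt d\le\eta\le1/K$. Otherwise, counterexamples with $K\to\infty$ would contradict the theorem.

The next result applies to convex bodies of any shape. Its volume condition says that the goal is small relative to the body.

\begin{theorem}\label{thm:fine}
For every $\delta\in(0,1)$ there is a $\kappa>0$, depending only on $\delta$, with the following property. If Assumptions~\ref{ass:step} and~\ref{ass:obs} hold and $\mu(X+\B_{0,r})\le e^{\kappa d}\mu(X)$, then with high probability
$$
(1-\delta)^dN_r\le T\le(1+\delta)^dN_r.
$$
\end{theorem}

\begin{remark}[The Cube]
For $X=[0,d^{-1/2}]^d$, Steiner's formula and the bounds $\binom dj\le(ed/j)^j$ and $\zeta_j\le(2\pi e/j)^{j/2}$ give
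$$
\frac{\mu(X+\B_{0,r})}{\mu(X)}=\sum_{j=0}^d\binom dj\zeta_j(r\sqrt d)^j\le(d+1)\exp\big(\tfrac32(2\pi r^2)^{1/3}d\big).
$$
Thus Theorem~\ref{thm:fine} applies to every $r\le(\kappa/3)^{3/2}$. Here $N_r^{1/d}\to1/(r\sqrt{2\pi e})$. A cubic grid needs about $1/(r\sqrt{12})$ points per axis to reach a typical goal, which is more by a factor of about $1.19$ per dimension.
\end{remark}

Without the volume condition, the step size still does not enter the bound.

\begin{theorem}\label{thm:six}
Let $\Xf=X$, and let Assumption~\ref{ass:step} hold. Then $T\le6^d/\nu(\B_{g,r})$ with high probability.
\end{theorem}

\begin{remark}[Large Goals]
These results concern goals whose location is unknown. They do not say that the RRT quickly reaches every set of large volume. In the empty ball with $\xin=0$, a vertex $x$ with $\|x\|\ge1/2$ is extended only by samples with $\ip{y}{x}\ge\|x\|/4$, and these have probability at most $(15/16)^{d/2}$. By the union bound, with high probability the tree stays in $\B_{0,1/2+\eta}$ for $(16/15)^{d/5}$ iterations, although that ball holds a vanishing fraction of the volume.
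\end{remark}

\subsection{The Cost of the Solution}

In the obstacle-free planar experiment of~\cite{kf10}, the paths of the RRT are longer than optimal by a factor close to $\sqrt2$. The following theorem shows that in high dimensions the factor is unbounded throughout any fixed exponential horizon, and that neither RRG nor RRT$^*$ reduces it during that time.

\begin{theorem}\label{thm:cost}
Let Assumption~\ref{ass:step} hold, and let the volume radius of $\Xf$ be at least a constant $v>r$. For every constant $K>1$ there is a constant $c>0$ such that, with high probability, the following hold during the first $K^d$ iterations.

(i) The RRT, RRG, and RRT$^*$ algorithms have the same edges, up to orientation.

(ii) Every path along these edges from $\xin$ to the goal has length at least $c/(\eta\log(1/\eta))$.
\end{theorem}

In the empty ball with $K>1/r$, Theorem~\ref{thm:ball} shows that such a path exists, while the optimal cost is at most $2$. For $\eta=d^{-1/2}\log d$, the ratio of the two costs is $\Omega(\sqrt d/\log^2d)$.

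\section{Conclusion}\label{sec:conclusion}

In high dimensions, the RRT is an asymptotically optimal algorithm for blind search in the ball, and it is nearly optimal at fine resolution in every convex body. It achieves this with a tree whose paths are very long, and connections of length at most $\eta$ cannot shorten them within any fixed exponential horizon.

Several cases remain open. The results are asymptotic in $d$ and say nothing about a given low dimension. Steps of order $d^{-1/2}$ or less are not covered. For the cube, the exact rate at coarse resolution is not determined. Finally, Assumption~\ref{ass:obs} excludes environments in which almost all extensions fail, as can happen in front of a narrow passage.

\section*{Appendix}

Assumption~\ref{ass:step} is in force throughout. The following classical facts are used.
\begin{itemize}
\item {\em Brunn--Minkowski inequality}~\cite{schneider}. For nonempty compact convex sets, $\mu(A+D)^{1/d}\ge\mu(A)^{1/d}+\mu(D)^{1/d}$. Consequently, $s\mapsto\nu\{\psi\le s\}$ is log-concave for every convex function $\psi$ on $\mathbb{R}^d$.
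\item {\em Riesz's rearrangement inequality}~\cite{liebloss}. If $\varphi\ge0$ is radial and nonincreasing, then $\int_A\int_D\varphi(z-y)\,dz\,dy$ does not decrease when $A$ and $D$ are replaced by balls of the same volumes centered at the origin.
\item {\em Gaussian tails.} Let $\xi$ be a centered Gaussian vector with covariance $I/d$, always taken independent of everything else. For a unit vector $u$ and $0<\varepsilon<1$,
\begin{equation}\label{eq:gauss}
\PP(\ip{\xi}{u}\ge\varepsilon)\le e^{-\varepsilon^2d/2},\quad
\PP(\|\xi\|^2\le1-\varepsilon)\le e^{-\varepsilon^2d/4},\quad
\PP(\|\xi\|^2\ge1+\varepsilon)\le e^{-\varepsilon^2d/8}.
\end{equation}
\end{itemize}

\subsection*{Proof of Theorems~\ref{thm:ball} and~\ref{thm:fine}}

For a finite nonempty set $V\subset\Xf$, define
$$
f(y)=\min_{x\in V}\|y-x\|,\qquad \Phi(V)=\int f^2\,d\nu\in[0,4].
$$
Let $\Gamma(V)$ be the expected decrease of $\Phi$ in one iteration started from $V$. For $x\in V$ and $t\ge0$, define
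$$
\Delta_x(y)=\|y-x\|^2-f(y)^2,\qquad C_x(t)=\{y\in X:\Delta_x(y)\le t\}.
$$
The function $\Delta_x$ is convex, being the maximum of the affine functions $\|y-x\|^2-\|y-x'\|^2$ over $x'\in V$. The set $C_x(0)$ is the Voronoi cell of $x$, and $C_x(t)$ is called an {\em enlarged cell}.

\subsubsection*{Outline of the proof}

First, since $\Phi$ is bounded, every exponentially long range of iterations contains one at which $\Gamma=O(1/(nd))$. Second, we bound from below the gain due to a new child of $x$. The gain is large if the enlarged cells of $x$ grow quickly with $t$, because the child then takes much volume from other vertices. Third, it follows that when $\Gamma=O(1/(nd))$, a typical cell whose points are at distance $\ell$ from its vertex has enlarged cells of measure at most about $e^{td/(2\ell^2)}/n$. Finally, adding Gaussian noise shows that cells of volume radius $\rho$ grow faster than this when $\ell>\rho$.

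\subsubsection*{Reduction to stalled sets}

A sequence of pairs $(V,n)$, indexed by any subsequence of the dimensions, is called {\em stalled} if
$$
|V|\le n,\qquad\liminf n^{1/d}>1,\qquad\Gamma(V)=O(1/(nd)).
$$

\begin{lemma}\label{lem:reduction}
Let $\liminf N^{1/d}>1$, let $h>1$ be a constant, and let $\Psi(V)\in[0,1]$ be a measurable function of $V$. Suppose that $\Psi(V)\to0$ along every stalled sequence with $N\le n\le h^dN$. Then there is a deterministic $n=n(d)$ in this range with $\EE\,\Psi(\V_{n-1})\to0$.
\end{lemma}

\begin{proof}
By telescoping, $\sum_n\EE\,\Gamma(\V_{n-1})\le4$. The sum of $1/n$ over the range is at least $cd$ for a constant $c>0$ and large $d$. Hence some $n$ in the range has $\EE\,\Gamma(\V_{n-1})\le4/(cnd)$.

Suppose that the conclusion fails for this $n$. Then $\PP(\Psi(\V_{n-1})\ge\sigma)\ge\sigma$ along a subsequence, for a constant $\sigma>0$. By Markov's inequality, some realization $V$ of $\V_{n-1}$ has both $\Psi(V)\ge\sigma$ and $\Gamma(V)\le8/(\sigma cnd)$. These realizations form a stalled sequence, which is a contradiction.
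\end{proof}

\subsubsection*{The gain from one extension}

The moment bounds in the next lemma are due to Welch and Sidelnikov~\cite{welch,sidelnikov}.

\begin{lemma}\label{lem:moments}
Let $U,U'$ be independent, identically distributed unit vectors in $\mathbb{R}^d$, and let $Z=\ip{U}{U'}$. For all integers $k\ge0$,
$$
\EE Z^{2k+1}\ge0,\qquad\EE Z^{2k}\ge c_k:=\prod_{j=0}^{k-1}\frac{2j+1}{d+2j}.
$$
For all $s\ge0$,
\begin{equation}\label{eq:mgf}
\log\EE e^{sZ}\ge\max\Big\{\frac{s^2}{2d}-\frac{s^4}{4d^3},\ s\|\EE U\|^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\EE Z^j=\|\EE U^{\otimes j}\|^2\ge0$. If $\Theta$ is uniform on the unit sphere, then $\EE\ip{u}{\Theta}^{2k}=c_k$ for every unit vector $u$. Thus $\ip{\EE U^{\otimes2k}}{\EE\Theta^{\otimes2k}}=c_k=\|\EE\Theta^{\otimes2k}\|^2$, and the Cauchy--Schwarz inequality gives $\EE Z^{2k}\ge c_k$. With $m=s^2/(2d)$,
$$
\EE e^{sZ}\ge\sum_k\frac{m^k}{k!}\prod_{j<k}\frac1{1+2j/d}\ge\sum_k\frac{m^k}{k!}e^{-k(k-1)/d}\ge e^{m-m^2/d}.
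$$
The last step is Jensen's inequality for a Poisson variable of mean $m$. The second bound in~\eqref{eq:mgf} is Jensen's inequality with $\EE Z=\|\EE U\|^2$.
\end{proof}

Fix $\ell\in(\eta,2]$ and a measurable set $A\subseteq S(V)\cap\{f\ge\ell\}$. Write
$$
A_x=\{y\in A:x(y)=x\},\qquad\alpha_x=\nu(A_x).
$$
The sets $A_x$ need not be convex. When $\alpha_x>0$, let $U_x$ be the unit vector pointing from $x$ to a uniform point of $A_x$, and let $U'_x$ be an independent copy. Define
$$
W_x=2\eta\ell\ip{U_x}{U_x'}-\eta^2-\frac1d,\qquad
\Gamma_x=\alpha_x\,\EE\big[\Phi(V)-\Phi(V\cup\{x+\eta U_x\})\big].
$$
Put $\Gamma_x=0$ when $\alpha_x=0$. On $\Xf$ the sampling density is at least the density of $\nu$, so $\Gamma(V)\ge\sum_x\Gamma_x$.

\begin{lemma}\label{lem:gain}
Let $\alpha_x>0$.

(a) $\Gamma_x\ge(\alpha_x^2/d)\,\PP(W_x\ge0)$.

(b) If $t\ge0$, $\beta>\lambda>0$, and $\nu(C_x(t))\ge\alpha_xe^{\beta(t+8\eta)}$, then
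$$
\Gamma_x\ge\frac{\alpha_x^2}{d}\,\frac{\beta-\lambda}{\lambda}\,\big(\EE e^{\lambda W_x}-1\big).
$$
\end{lemma}

\begin{proof}
For a unit vector $u$, the function
$$
\psi_u(y)=\|y-x-\eta u\|^2-f(y)^2=\Delta_x(y)-2\eta\ip{u}{y-x}+\eta^2
$$
is convex. Hence $F_u(s)=\nu\{\psi_u\le s\}$ is log-concave. Adding the vertex $x+\eta u$ lowers $\Phi$ by at least $F_u(-1/d)/d$, so
\begin{equation}\label{eq:gain}
\Gamma_x\ge(\alpha_x/d)\,\EE F_{U_x}(-1/d).
\end{equation}

For $w\ge0$, put $\pi_u(w)=\PP(2\eta\ell\ip{u}{U'_x}-\eta^2-1/d\ge w)$ and $s_0=-1/d-w$. Let $y\in A_x$ be a point whose direction $u'$ from $x$ satisfies this inequality. Then $\ip{u}{u'}>0$, so $\ip{u}{y-x}\ge\ell\ip{u}{u'}$. Since $\Delta_x(y)=0$, it follows that $\psi_u(y)\le s_0$. Therefore
$$
F_u(s_0)\ge\alpha_x\pi_u(w).
$$
Taking $w=0$ and using~\eqref{eq:gain} proves (a).

For (b), put $s_1=t+4\eta+\eta^2$. Since $X$ has diameter at most $2$, we have $\psi_u\le s_1$ on $C_x(t)$, and so $F_u(s_1)\ge\alpha_xe^{\beta(t+8\eta)}$. Suppose that $\pi_u(w)>0$. Then $w+1/d+\eta^2\le4\eta$, which gives $s_1-s_0\le t+8\eta$. With $\tau=w/(s_1-s_0)$, we have $-1/d=(1-\tau)s_0+\tau s_1$. Log-concavity now yields
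$$
F_u(-1/d)\ge\big(\alpha_x\pi_u(w)\big)^{1-\tau}\big(\alpha_xe^{\beta(t+8\eta)}\big)^\tau\ge\alpha_x\pi_u(w)e^{\beta w}.
$$
The resulting bound is trivial when $\pi_u(w)=0$. Averaging it over $u=U_x$ and using~\eqref{eq:gain}, we obtain $\PP(W_x\ge w)\le e^{-\beta w}d\,\Gamma_x/\alpha_x^2$ for all $w\ge0$. Consequently,
$$
\EE e^{\lambda W_x}\le1+\int_0^\infty\lambda e^{\lambda w}\,\PP(W_x\ge w)\,dw\le1+\frac{\lambda}{\beta-\lambda}\,\frac{d\,\Gamma_x}{\alpha_x^2},
$$
which is (b).
\end{proof}

\subsubsection*{The cells of a stalled set}

Given constants $\ell\in(0,2]$ and $t,\theta>0$, and a set $A$ as above, call $x\in V$ {\em regular} if
\begin{align}
\alpha_x&\ge e^{-\theta d}/n,\tag{R1}\\
\nu(C_x(t))&\le\exp\Big(\Big(\frac t{2\ell^2}+\theta\Big)d\Big)\Big/n,\tag{R2}\\
\|\EE U_x\|&\le\theta.\tag{R3}
\end{align}
Let $E$ be the union of the sets $A_x$ over all regular $x$.

\begin{lemma}\label{lem:regular}
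Along a stalled sequence, $\nu(A\setminus E)\to0$.
\end{lemma}

\begin{proof}
Decreasing $\theta$ makes all three conditions stricter, so assume that $\theta\le1$ and that $n\ge e^{\theta d}$ for large $d$. Fix a constant $\sigma>0$. The vertices with $\alpha_x<\sigma/n$ contribute at most $\sigma$ to $\nu(A)$. For large $d$, all other vertices satisfy (R1). We show that each of them that is not regular satisfies
\begin{equation}\label{eq:claim}
\Gamma_x\ge\alpha_xM/(nd),
\end{equation}
where $M\to\infty$ and $M$ does not depend on $x$. Summing~\eqref{eq:claim} gives $\nu(A\setminus E)\le\sigma+nd\,\Gamma(V)/M=\sigma+o(1)$. Since $\sigma$ is arbitrary, the lemma follows. There are three cases.

{\em Case 1: $\alpha_x\ge e^{\theta d/2}/n$.} Write $Z=\ip{U_x}{U'_x}$. The event $W_x\ge0$ is the event $Z\ge z_0$, where $z_0=(\eta^2+1/d)/(2\eta\ell)\to0$. For $s=\theta d/4$ and large $d$, inequality~\eqref{eq:mgf} gives
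$$
2e^{sz_0}\le\EE e^{sZ}\le e^{sz_0}+e^s\,\PP(Z\ge z_0).
$$
Thus $\PP(W_x\ge0)\ge e^{-\theta d/4}$. Lemma~\ref{lem:gain}(a) gives~\eqref{eq:claim} with $M=e^{\theta d/4}$.

{\em Case 2: $\alpha_x<e^{\theta d/2}/n$ and (R2) fails.} Then $\nu(C_x(t))\ge\alpha_x\exp((t/(2\ell^2)+\theta/2)d)$. Choose constants $h'>h>1$ with $(h'-1)t/\ell^2<\theta$. For large $d$, Lemma~\ref{lem:gain}(b) applies with $\beta=h'd/(2\ell^2)$ and $\lambda=hd/(2\ell^2)$. By~\eqref{eq:mgf} with $s=2\eta\ell\lambda=h\eta d/\ell$,
$$
\log\EE e^{\lambda W_x}\ge(h^2-h)\frac{\eta^2d}{2\ell^2}-O(\eta^4d)-O(1).
$$
The right side tends to infinity by Assumption~\ref{ass:step}. Since $\alpha_x\ge\sigma/n$, this gives~\eqref{eq:claim}.

{\em Case 3: $\alpha_x<e^{\theta d/2}/n$ and (R3) fails.} Here $\nu(C_x(4))=1\ge\alpha_xe^{\theta d/2}$. For large $d$, Lemma~\ref{lem:gain}(b) applies with $4$ in place of $t$, with $\beta=\theta d/10$, and with $\lambda=\beta/2$. By~\eqref{eq:mgf},
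$$
\log\EE e^{\lambda W_x}\ge\lambda\,(2\eta\ell\theta^2-\eta^2-1/d)\to\infty,
$$
which again gives~\eqref{eq:claim}.
\end{proof}

Let $\rho_d=(\mu(X)/(n\zeta_d))^{1/d}$. Conditions (R1) and (R2) say that, for regular $x$,
\begin{equation}\label{eq:radii}
A_x\text{ has volume radius at least }\rho_de^{-\theta},\qquad
C_x(t)\text{ has volume radius at most }\rho_de^{t/(2\ell^2)+\theta}.
\end{equation}

\subsubsection*{Expansion under Gaussian noise}

\begin{lemma}\label{lem:noise}
Let $\rho,b>0$ and $0<\varepsilon<1/3$. Let $Y$ be uniform on a set of volume radius at least $\rho$, and let the squared volume radius of $D$ be at most $(1-3\varepsilon)(\rho^2+b^2)$. Then $\PP(Y+b\xi\in D)\le3e^{-\varepsilon^2d/4}$.
\end{lemma}

\begin{proof}
By Riesz's inequality, both sets may be taken to be balls centered at the origin. Then $\PP(\|Y\|\le(1-\varepsilon)\rho)\le e^{-\varepsilon d}$. By~\eqref{eq:gauss}, outside an event of probability at most $3e^{-\varepsilon^2d/4}$, we have $\|Y\|>(1-\varepsilon)\rho$, $\ip{Y}{\xi}>-\varepsilon\|Y\|$, and $\|\xi\|^2>1-\varepsilon$. In that case
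$$
\|Y+b\xi\|^2>(1-\varepsilon)\|Y\|^2+(1-2\varepsilon)b^2\ge(1-3\varepsilon)(\rho^2+b^2),
$$
so $Y+b\xi\notin D$.
\end{proof}

The next two lemmas require no assumption on the obstacles.

\begin{lemma}\label{lem:ball}
Let $X=\B_{0,1}$, and let $(V,n)$ be stalled with $\rho_d\to\rho\in(0,1)$. Then $\nu(S(V)\cap\{f\ge\ell\})\to0$ for every constant $\ell\in(\rho,1)$.
\end{lemma}

\begin{proof}
Choose a constant $b\in(0,1)$ so small that, with $a=\sqrt{1-b^2}$,
$$
\rho^2\exp\big(2(1-a)(1-\ell^2)/\ell^2\big)<a^2\rho^2+b^2.
$$
This is possible because the left side is $\rho^2+b^2\rho^2(\ell^{-2}-1)+O(b^4)$ as $b\to0$, while the right side equals $\rho^2+b^2\rho^2(\rho^{-2}-1)$. Next choose $\theta\in(0,1/3)$ so small that, with $t=2(1-a)(1-\ell^2)+5\theta$,
\begin{equation}\label{eq:ballchoice}
\rho^2e^{t/\ell^2+2\theta}<(1-3\theta)(a^2\rho^2e^{-2\theta}+b^2).
\end{equation}
Take $A=S(V)\cap\{f\ge\ell\}$. By Lemma~\ref{lem:regular}, it suffices to show that $\nu(E)\to0$. Let $Y$ have law $\nu$, and put
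$$
Y'=(1-d^{-1/4})(aY+b\xi),\qquad Q=\PP\big(Y\in E,\ Y'\in C_{x(Y)}(t)\big).
$$
We bound $Q$ from above and from below.

For the upper bound, condition on $Y\in A_x$ with $x$ regular. Then $aY$ is uniform on $aA_x$. By~\eqref{eq:radii} and~\eqref{eq:ballchoice}, Lemma~\ref{lem:noise} applies for large $d$ with $\varepsilon=\theta$ and $D=(1-d^{-1/4})^{-1}C_x(t)$. Hence $Q\le3e^{-\theta^2d/4}$.

For the lower bound, let $x$ be regular. By (R3), $\EE\ip{x}{U_x}\ge-\theta$, so some $y\in A_x$ has $\ip{x}{y-x}\ge-2\theta$. For this point, $1\ge\|y\|^2\ge\|x\|^2-4\theta+\ell^2$. It follows that every $y\in A_x$ satisfies
\begin{equation}\label{eq:inner}
\ip{x}{y}=\tfrac12\big(\|x\|^2+\|y\|^2-f(y)^2\big)\le1-\ell^2+2\theta.
\end{equation}

The variables $\|Y\|-1$, $\|\xi\|^2-1$, $\ip{\xi}{Y}$, and $\ip{\xi}{x(Y)}$ all have second moments $O(1/d)$. Thus $\|Y'\|=1+o_P(1)$, and $Y'\in X$ with high probability. The law of $Y'$ is rotation invariant. Replacing its norm by an independent copy of $\|Y\|$ therefore gives a point with law $\nu$, at distance $o_P(1)$ from $Y'$. Since $f$ is $1$-Lipschitz and $\mathrm{Var}_\nu(f)=O(1/d)$, we conclude that $f(Y')=f(Y)+o_P(1)$. With $x=x(Y)$, this gives
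$$
\Delta_x(Y')=\|Y'-x\|^2-\|Y-x\|^2+o_P(1)=2(1-a)\ip{x}{Y}+o_P(1).
$$
When $Y\in E$, the right side is at most $t-\theta+o_P(1)$, by~\eqref{eq:inner}. Hence $Q\ge\nu(E)-o(1)$, and the two bounds give $\nu(E)\to0$.
\end{proof}

\begin{lemma}\label{lem:fine}
For every $\delta>0$ there is a $\kappa>0$, depending only on $\delta$, with the following property. If $\mu(X+\B_{0,r})\le e^{\kappa d}\mu(X)$ and $(V,n)$ is stalled with $\rho_d\to\rho\in(0,r]$, then $\nu(S(V)\cap\{f\ge(1+\delta)\rho\})\to0$.
\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ with $\exp(s^2/(1+\delta)^2)<1+s^2$, and then $\theta\in(0,1/3)$ with
\begin{equation}\label{eq:finechoice}
\exp\big(s^2/(1+\delta)^2+7\theta\big)<(1-3\theta)(e^{-2\theta}+s^2).
\end{equation}
Set $\kappa=\theta^2/16$ and $b=s\rho\le r$. The range $[(1+\delta)^2\rho^2,4]$ of $f^2$ is covered by finitely many intervals $[\ell^2,(1+\theta)\ell^2]$ with constants $\ell\in[(1+\delta)\rho,2]$. Fix one of them, and take
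$$
A=S(V)\cap\{\ell^2\le f^2\le(1+\theta)\ell^2\},\qquad t=\big(s^2/(1+\delta)^2+5\theta\big)\ell^2.
$$
By Lemma~\ref{lem:regular}, it suffices to show that $\nu(E)\to0$. Let $Y$ have law $\nu$, and put $Y'=Y+b\xi$ and $Q=\PP(Y\in E,\ Y'\in E)$.

For a lower bound on $Q$, let $\varphi$ be the density of $b\xi/\sqrt2$, and let $H=\mathbf 1_E*\varphi$. Since $\varphi$ is symmetric and $\varphi*\varphi$ is the density of $b\xi$, we have $Q=\mu(X)^{-1}\int H^2$. By Markov's inequality, $\PP(\|\xi\|^2\le2)\ge1/2$, so the integral of $H$ over $X+\B_{0,r}$ is at least $\mu(E)/2$. The Cauchy--Schwarz inequality gives
$$
Q\ge\frac{\mu(E)^2}{4\mu(X)\,\mu(X+\B_{0,r})}\ge\tfrac14\nu(E)^2e^{-\kappa d}.
$$

For an upper bound, write $x=x(Y)$. By~\eqref{eq:gauss}, outside an event of probability at most $2e^{-\theta^2d/8}$, we have $\|\xi\|^2\le1+\theta$ and $\ip{\xi}{Y-x}\le\theta f(Y)$. If also $Y,Y'\in E$, then, using $b\le s\ell/(1+\delta)\le\ell$,
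$$
\Delta_x(Y')=f(Y)^2-f(Y')^2+2b\ip{\xi}{Y-x}+b^2\|\xi\|^2\le\theta\ell^2+3\theta\ell^2+(b^2+\theta\ell^2)\le t.
$$
Thus $Y'\in C_x(t)$. By~\eqref{eq:radii}, \eqref{eq:finechoice}, and Lemma~\ref{lem:noise}, for large $d$ every regular $x$ has $\PP(Y'\in C_x(t)\mid Y\in A_x)\le3e^{-\theta^2d/4}$. Hence $Q\le5e^{-\theta^2d/8}$. The two bounds give $\nu(E)^2\le20e^{-\theta^2d/16}\to0$.
\end{proof}

\subsubsection*{The time to reach the goal}

Fix $\delta\in(0,1)$. For Theorem~\ref{thm:fine}, take $\kappa$ from Lemma~\ref{lem:fine} applied with $\delta/4$, and decrease it if necessary so that $e^\kappa\le3/2$. The Brunn--Minkowski inequality then gives $1+N_r^{-1/d}\le3/2$, that is, $N_r\ge2^d$. For Theorem~\ref{thm:ball}, $N_r=r^{-d}$. In both settings $N_r$ grows exponentially and $\nu(\Xf)$ is bounded away from zero. By Lemma~\ref{lem:lower}, $T\ge(1-\delta)^dN_r$ with high probability.

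For the upper bound, consider the range $(1+\delta/2)^dN_r\le n\le(1+\delta)^dN_r$, in which $r/(1+\delta)\le\rho_d\le r/(1+\delta/2)$. Put
$$
\ell=\frac{1+\delta/4}{1+\delta/2}\,r<r,\qquad\Psi(V)=\nu\big(S(V)\cap\{f\ge\ell\}\big).
$$
Every subsequence of a stalled sequence in this range has a further subsequence on which $\rho_d$ converges to some $\rho>0$ with $(1+\delta/4)\rho\le\ell$. By Lemma~\ref{lem:ball} or Lemma~\ref{lem:fine}, $\Psi(V)\to0$ on that subsequence, and hence on the whole sequence. Lemma~\ref{lem:reduction} gives an $n\le(1+\delta)^dN_r$ with $\EE\,\Psi(\V_{n-1})\to0$. Let $f$ now denote the distance to $\V_{n-1}$. Since $g$ is independent of the tree,
$$
\PP(T\ge n)\le\EE\,\nu\{f>r\}/\nu(\Xf).
$$
Under Assumption~\ref{ass:obs}(a), $S(\V_{n-1})=X$, so the right side is at most $\EE\,\Psi(\V_{n-1})\to0$. Under Assumption~\ref{ass:obs}(b), $\nu\{f<\ell\}\ge p/2$ with high probability. Since
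$$
(r-\ell)^2\,\nu\{f<\ell\}\,\nu\{f>r\}\le\mathrm{Var}_\nu(f)\to0,
$$
we again get $\PP(T\ge n)\to0$. This proves Theorem~\ref{thm:fine}. As $\delta$ is arbitrary, it also proves the first statement of Theorem~\ref{thm:ball}.

It remains to bound $T^\mathrm{unif}$ in the ball. Let $u$ be a unit vector, let $r'\in(r,1)$, and put $\lambda=1-r'^2/2$. Every $y\in\B_{0,1}\cap\B_{u,r'}$ satisfies
$$
\|y-\lambda u\|^2=\lambda\|y-u\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\le r'^2(1-r'^2/4).
$$
With high probability, $\B_{g,r}\subseteq\B_{u,r'}$ for $u=g/\|g\|$. In that case each sample falls in the goal with probability at most $\big(r'\sqrt{1-r'^2/4}\,\big)^d/\nu(\Xf)$. The union bound, followed by $r'\downarrow r$, gives the second statement. \qed

\subsection*{Proof of Theorem~\ref{thm:six}}

For $y\in X$ and $\lambda\in(0,1]$, contracting towards $y$ shows that $\nu(\B_{y,\lambda R})\ge\lambda^d\nu(\B_{y,R})$. In particular, $q(y):=\nu(\B_{y,r})^{1/d}$ lies in $[r/2,1]$. Since $e^{1.28}<3.6$, there is a constant $\theta>0$ with
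$$
\exp\big((e^\theta+0.6)^2/2+3\theta\big)<3.6.
$$
Cover $[r/2,1]$ by finitely many intervals $[q_0,e^\theta q_0]$ with $q_0\in[r/2,1]$. Fix one of them, and consider
$$
(6e^{-2\theta}/q_0)^d\le n\le(6e^{-\theta}/q_0)^d,\qquad\Psi(V)=\nu\{q\ge q_0,\ f\ge r\}.
$$

Let $(V,n)$ be stalled in this range. Cover $[r,2]$ by finitely many intervals $[\ell,e^\theta\ell]$ with $\ell\in[r,2]$. For each of them, take $A=\{y\in X:q(y)\ge q_0,\ \ell\le f(y)\le e^\theta\ell\}$ and $t=(e^\theta+0.6)^2\ell^2$. Suppose that some $x$ is regular, and pick $y\in A_x$. Then $X\cap\B_{y,0.6r}\subseteq C_x(t)$, so (R2) gives
$$
0.6\,q_0\le\exp\big((e^\theta+0.6)^2/2+\theta\big)\,n^{-1/d}<0.6\,q_0,
$$
which is impossible. Hence $E$ is empty, and $\nu(A)\to0$ by Lemma~\ref{lem:regular}. Summing over the intervals gives $\Psi(V)\to0$.

By Lemma~\ref{lem:reduction}, the probability that $q(g)\ge q_0$ and $T>(6e^{-\theta}/q_0)^d$ tends to zero. When $q(g)\le e^\theta q_0$, this threshold is at most $6^d/\nu(\B_{g,r})$. Summing over the finitely many values of $q_0$ proves the theorem. \qed

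\subsection*{Proof of Theorem~\ref{thm:cost}}

Put $\ell_0=v/(2K^2)$. The probability that one of the first $K^d$ samples falls within $\ell_0$ of a vertex already present is at most $K^{2d}(\ell_0/v)^d=2^{-d}$. Assume that this does not happen, that there are no ties, and that $d$ is large enough for $\eta<\ell_0$. Then every edge of the RRT has length exactly $\eta$.

Part (i) follows from a separation property that is also used in~\cite{ad}. Suppose that the sample $y$ creates $x_\mathrm{new}$ from $x$. Every other vertex $x'$ satisfies
$$
\|x'-x_\mathrm{new}\|\ge\|x'-y\|-\|y-x_\mathrm{new}\|>\|x-y\|-\|y-x_\mathrm{new}\|=\eta.
$$
Since $r_n\le\eta$, the RRG and RRT$^*$ algorithms examine no vertex other than $x$.

For part (ii), let $x+\eta u_1,\dots,x+\eta u_m$ be the children of a vertex $x$, in order of creation. If $i<j$, the sample that created the $j$th child was closer to $x$ than to $x+\eta u_i$, and was at distance at least $\ell_0$ from $x$. Expanding the squared distances gives
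$$
\ip{u_i}{u_j}\le a:=\eta/(2\ell_0).
$$
The directions therefore form a spherical code. Its size can be bounded as in~\cite{kablev}, and a short argument suffices here. Apply Lemma~\ref{lem:moments} to the uniform distribution on $\{u_1,\dots,u_m\}$, with $k=\lceil6e\,a^2d\rceil$. For large $d$ we have $a<1$ and $2k\le d$, so $c_k\ge(k/(2ed))^k\ge3a^{2k}$. Moreover, $z^{2k}(z+a)\le2a^{2k+1}$ for all $z\le a$. Hence
$$
3a^{2k+1}\le\EE\big[Z^{2k}(Z+a)\big]\le2a^{2k+1}+2/m.
$$
Thus every vertex has at most $m_0=2a^{-2k-1}$ children. By Assumption~\ref{ass:step}, $\log(m_0+1)=O(\eta^2d\log(1/\eta))$.

At most $(m_0+1)^L$ vertices have depth at most $L$. Since $g$ is independent of the tree, one of them lies in the goal with probability at most $(m_0+1)^L(r/v)^d$. This tends to zero for $L=\lfloor c/(\eta^2\log(1/\eta))\rfloor$ and a small enough constant $c>0$. With high probability, therefore, every path to the goal has more than $L$ edges, each of length $\eta$. \qed

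\end{document}
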